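# How Many Neighbors Do Vecchia and Vecchia-Inducing-Points Approximations Need in High Dimensions?

Claude

*Autonomous unpublished manuscript*

## Abstract

Vecchia approximations of Gaussian processes deteriorate as the input dimension grows, and the Vecchia-inducing-points full-scale (VIF) approximation of Gyger, Furrer, and Sigrist repairs part of this loss. We quantify both effects for $n$ inputs on a $d$-dimensional sphere. The component of the process of polynomial degree $\ell$ is known to require about $d^\ell$ random observations. Writing $L=\log(n/m_v)$, we prove that $m_v$ nearest neighbors recover it if and only if $m_v\gg(dL)^\ell$. Nearest neighbors are therefore worse than random ones, and they become worse when more data are available. Inducing points reverse this effect, and we determine the sharp joint threshold. We also show that the correlation-based rule of the VIF approximation takes half of its neighbors from the *farthest* points. This is optimal for $\ell=1$ but not for $\ell\ge2$. Neighbors at Chebyshev-spaced distances attain the threshold $(d/L)^\ell$, which no rule can improve with $o(d^\ell)$ inducing points. The main tool is a formula that reduces high-dimensional kriging to polynomial extrapolation in one variable.

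## 1 Introduction

Exact Gaussian process (GP) inference has cubic cost in the sample size. Two standard remedies are inducing point methods such as FITC (Quiñonero-Candela and Rasmussen, 2005) and the approximation of Vecchia (1988), which conditions each observation on $m_v$ neighbors. The VIF approximation of Gyger et al. (2025) conditions on $m$ inducing points as well as on $m_v$ neighbors, and it selects the latter by their residual correlation. In the simulations of that paper, the Vecchia approximation falls behind quickly as $d$ grows to 100, while VIF stays ahead of both of its ingredients.

In this work, we ask how much a neighbor is worth in high dimensions, and how inducing points change its worth. The answer has a simple geometric explanation. The nearest neighbors of a target all lie at almost the same distance from it. They determine the mean of the process at this distance accurately. However, they say little about how this mean varies with the distance, which is what extrapolation to distance zero requires. Inducing points supply a second distance.

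We turn this picture into exact limits and into necessary and sufficient conditions. For example, let $\log n=\sqrt d$. To recover the linear component of the process, FITC needs $m\gg d$ and the nearest-neighbor Vecchia approximation needs $m_v\gg d^{3/2}$. Their combination needs only $m=m_v\gg\sqrt d$. When $n$ is polynomial in $d$, our conditions also characterize when the Kullback–Leibler (KL) divergence per observation vanishes.

The closest earlier results concern kernel regression on the sphere. Ghorbani et al. (2021) showed that the error decreases in steps at the sample sizes $d^\ell$, and Misiakiewicz (2022) determined the shape of the steps. There, the training inputs are independent of the target, so the selection effects studied here do not arise. Guarantees for Vecchia and nearest-neighbor GPs, such as those of Schäfer et al. (2021) and Allison et al. (2026), keep $d$ fixed. Kaminetz and Webber (2026) identify a partial Cholesky approximation followed by a Vecchia step as a Vecchia approximation with larger conditioning sets. Correlation-based selection goes back to Kang and Katzfuss (2023). Stein et al. (2004) and Gramacy and Apley (2015) observed numerically that some distant conditioning points help. Extrapolation in the distance was proposed as an estimator by Cao et al. (2021), and the Chebyshev design used below is due to Kiefer and Wolfowitz (1959).

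Section 2 introduces the setting, and Section 3 gives the reduction to one variable. Section 4 contains the results on neighbors and inducing points. The longer proofs are in the appendix.

## 2 VIF approximations for high-dimensional inputs

Let $y_i=b(s_i)+\epsilon_i$, $i=1,\dots,n$, where $b$ is a centered GP and the errors are independent $\mathcal N(0,\sigma^2)$. Let $b^*$ collect the values of $b$ at $m$ inducing points, and let $N(i)\subseteq\{1,\dots,i-1\}$ have at most $m_v$ elements. The VIF approximation $P_\dagger$ of the law $P$ of $y$ is obtained by integrating $b^*$ out of
$$p(b^*)\prod_{i=1}^n p(y_i\mid b^*,y_{N(i)}).$$
The case $m=0$ is the Vecchia approximation, and $m_v=0$ is FITC. The conditional variances are
$$D_i=\operatorname{Var}(y_i\mid b^*,y_{N(i)}).$$
We write $D$ for the same quantity at a new input $s$ whose neighbors are chosen among $s_1,\dots,s_n$. For $m=0$, it is the mean squared prediction error. In general, these variances control the KL divergence from both sides.

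**Proposition 2.1.** *Let $\operatorname{Var}b(s_i)=1$ and $D_i^{\rm ex}=\operatorname{Var}(y_i\mid y_{<i})$. Put $\chi(x)=\log x+1/x-1$ for $x\ge1$ and $\chi(x)=0$ otherwise. Then*
$$\sum_i\chi\Big(\frac{D_i}{D_i^{\rm ex}}\Big)\le 2\,\mathrm{KL}(P\|P_\dagger)\le\sum_i\log\frac{D_i}{D_i^{\rm ex}}+m\log\Big(1+\frac n{\sigma^2}\Big).$$

*Proof.* Under $P_\dagger$, the variance of $y_i$ given $y_{<i}$ is at least its variance given $(y_{<i},b^*)$, which is $D_i$. The chain rule for the KL divergence gives the lower bound.

For the upper bound, $2\,\mathrm{KL}(P\|P_\dagger)$ is at most twice the divergence between the joint laws of $(b^*,y)$. This equals $\sum_i\log D_i-\log\det\operatorname{Cov}(y\mid b^*)$. The matrix $\operatorname{Cov}(y\mid b^*)\succeq\sigma^2I$ differs from $\operatorname{Cov}(y)$ by a matrix of rank at most $m$ and norm at most $n$. Finally, $\log\det\operatorname{Cov}(y)=\sum_i\log D_i^{\rm ex}$. ∎

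All limits below are taken as $d\to\infty$, and $x\ll x'$ means $x/x'\to0$. Variances are conditional on the inputs and inducing points, and $o_P$ refers to the randomness of these points. "With high probability" means with probability tending to one. Unless stated otherwise, we assume the following.

**Assumption 1.** The inputs, the target $s$, and the inducing points are independent and uniform on the unit sphere $\mathbb S^{d-1}$.

**Assumption 2.** The covariance function is $f(z^{\rm T}z')$, where $f(t)=\sum_{j\ge0}a_jt^j$, all $a_j$ are positive, and $f(1)=1$. Neither $f$ nor $\sigma^2>0$ depends on $d$.

**Assumption 3.** We have $m_v\to\infty$, $L=\log(n/m_v)\to\infty$, $\log n\ll d$, and $m+m_v=d^{O(1)}$. Either $m=0$ or $m\to\infty$.

Assumption 2 holds for all Matérn and Gaussian kernels with a fixed length scale, since they are mixtures of $e^{-u\|z-z'\|^2}=e^{-2u}e^{2uz^{\rm T}z'}$.

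The coefficient $a_j$ is the limiting variance of the degree-$j$ component of $b$. Put $a_{>\ell}=\sum_{j>\ell}a_j$, and fix $\ell\ge1$. We say that an approximation **resolves degree $\ell$** if
$$D\le\sigma^2+a_{>\ell}+o_P(1).$$

## 3 Reduction to polynomial extrapolation

We call $t=s^{\rm T}z$ the *latitude* of a point $z$. It determines the distance to the target through $\|z-s\|^2=2-2t$.

Consider $p$ points $z_i=t_is+(1-t_i^2)^{1/2}\xi_i$ with prescribed latitudes, where the $\xi_i$ are independent and uniform on the unit sphere of $s^\perp$. We observe $x_i=b(z_i)+\epsilon_i$ with error variances $\sigma_i^2\in[0,\sigma^2]$. For an integer $r\ge0$, define
$$h_j=\min_{\pi\ \text{monic},\ \deg\pi=j}\ \sum_{i=1}^p\frac{\pi(t_i)^2}{\sigma_i^2+a_{>r}},\qquad \Phi_r=\sum_{j\ge0}\frac{a_j}{1+a_jh_j}.$$

**Theorem 3.1. Conditional variance for prescribed latitudes.** *Suppose that Assumption 2 holds and $\tau=\max_i|t_i|\to0$. Let $V=\operatorname{Var}(b(s)\mid x_1,\dots,x_p)$.*

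*(a) If $p\gg d^r$, then $V\le\Phi_r+o_P(1)$.*

*(b) If $p\ll d^{r+1}$, then $V\ge\Phi_r-o_P(1)$.*

Appendix B contains the proof. For $d^r\ll p\ll d^{r+1}$ the two bounds coincide. Since
$$h_{j+1}\le\tau^2h_j,\tag{1}$$
at most one degree is partly learned. All lower degrees are learned completely, and higher degrees are not learned at all.

Call a selection rule *distance-based* if it uses only the latitudes of the inputs. For such a rule, Theorem 3.1 applies conditionally on the latitudes, with $\sigma_i^2=0$ at the inducing points. Let $\bar h_\ell=\min_\pi\sum_i\pi(t_i)^2$ be the unweighted minimum. Using (1), part (a) with $r=0$, and part (b) with a large fixed $r$, we obtain a constant $C$ such that
$$\begin{aligned}&\bar h_\ell\to\infty\text{ in probability}&&\Longrightarrow&&\text{degree $\ell$ is resolved},\\&\bar h_\ell\le H\text{ with high probability}&&\Longrightarrow&& D\ge\sigma^2+a_{>\ell}+\frac{a_\ell}{1+CH}-o_P(1).\end{aligned}\tag{2}$$

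## 4 Selecting neighbors and inducing points

### 4.1 Comparison of selection rules

We consider four rules.

- The **nearest** rule takes the $m_v$ inputs closest to $s$.
- The **random** rule takes $m_v$ inputs without regard to their positions.
- The **correlation** rule of Gyger et al. (2025) takes the $m_v$ largest values of $|R(s,s_i)|/R(s_i,s_i)^{1/2}$, where $R(z,z')=\operatorname{Cov}(b(z),b(z')\mid b^*)$.
- The **Chebyshev** rule takes, for each $i=0,\dots,\ell$, the $\lfloor\omega_im_v\rfloor$ inputs whose latitudes are closest to $\sqrt{2L/d}\,\cos(i\pi/\ell)$. Here $\omega_0=\omega_\ell=1/(2\ell)$, and $\omega_i=1/\ell$ otherwise.

For the correlation rule, we assume that for some $\varepsilon>0$ and some integer $g\in\{1,\dots,\ell\}$,
$$n=d^{O(1)},\qquad d^{g-1/2+\varepsilon}\le m\le d^{g-\varepsilon}.\tag{3}$$

| Rule | Inducing points | $\kappa_\ell$ | Threshold for $m_v$ |
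|---|---|---|---|
| nearest | none | $(\ell!)^2(2L)^{-\ell}$ | $(dL)^\ell$ |
| random | none | $\ell!$ | $d^\ell$ |
| correlation | as in (3) | $4^j(j!)^2(2L)^{\ell-2j}$, $j=\lfloor\ell/2\rfloor$ | $d^\ell/L$ for odd $\ell$, $d^\ell$ for even $\ell$ |
| Chebyshev | none | $4^{1-\ell}(2L)^\ell$ | $(d/L)^\ell$ |

**Theorem 4.1. Thresholds and limits for the four rules.** *Take any row of the table, and suppose that $\kappa_\ell m_v/d^\ell\to\mu\in[0,\infty]$. Degree $\ell$ is resolved if and only if $\mu=\infty$. If $\mu=0$, then $D\ge\sigma^2+a_{>\ell}+a_\ell-o_P(1)$. If $0<\mu<\infty$ and $d^r\ll m_v\ll d^{r+1}$ for an integer $r$, then, in probability,*
$$D\to\sigma^2+a_{>\ell}+\frac{a_\ell}{1+\mu a_\ell/(\sigma^2+a_{>r})}.\tag{4}$$

The proof is in Appendices C and D. The random row is the known staircase and serves as a benchmark.

The nearest row shows that more data can hurt. With $m_v=\lceil d\log d\rceil$ and $n=\lceil d^A\rceil$, $A>1$, formula (4) applies with $\ell=r=1$ and $\mu=1/(2A-2)$. The limiting prediction error is strictly increasing in $A$.

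The correlation rule avoids this loss because it asymptotically selects the $m_v/2$ nearest and the $m_v/2$ farthest inputs (Lemma D.1). Under (3), the inducing points are too few to inform about degree $\ell$ themselves. They help only by changing the selection.

The logarithmic factors can be large at ordinary sample sizes. For $\ell=1$, the quantity $d\bar h_1/m_v$ is the variance of the selected values of $\sqrt d\,t$. Take $n=10^4$ and $m_v=30$, as in the simulations of Gyger et al. (2025), and treat $\sqrt d\,t$ as standard normal. This variance is then about $0.08$ for the nearest inputs, $1$ for random inputs, and $11$ for the nearest and farthest inputs together.

### 4.2 Interaction between inducing points and neighbors

Inducing points also raise the value of the neighbors when the selection is left unchanged.

**Theorem 4.2. Joint threshold for the VIF approximation.** *With $m$ inducing points and the $m_v$ nearest neighbors, degree $\ell$ is resolved if and only if*
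$$\min_{0\le j\le\ell}\big(mL^j+m_vL^{\ell-2j}\big)\gg d^\ell.\tag{5}$$
*Without neighbors, the condition is $m\gg d^\ell$.*

The proof is in Appendix C. For $m=m_v$, condition (5) reads $m\gg d^\ell/L^{\lceil\ell/3\rceil}$. Hence, if $d^\ell/L^{\lceil\ell/3\rceil}\ll m=m_v\ll d^\ell$, the combination captures all of the degree-$\ell$ component, although each ingredient alone captures none of it.

### 4.3 Optimality

The following lower bound covers greedy and exhaustive neighbor searches. It also covers inducing points computed from the training inputs, for instance by kMeans++.

**Theorem 4.3. Optimality of the Chebyshev rule.**

*(a) Let $s_1,\dots,s_n\in\mathbb S^{d-1}$ be arbitrary. Let $b^*$ be any $m$ variables that are jointly Gaussian with $b$ and independent of the errors. Let $s$ be uniform and independent of these choices, and let the neighbors be any function of $s,s_1,\dots,s_n$. If $m\ll d^\ell$ and $m_v\ll(d/L)^\ell$, then*
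$$D\ge\sigma^2+a_{>\ell}+a_\ell-o_P(1).$$

*(b) Let $m=0$, and suppose that (4) applies to the Chebyshev rule. Then no distance-based rule has a value of $D$ below this limit by more than $o_P(1)$.*

The proof is in Appendix E. For $\ell=1$, the correlation rule matches the Chebyshev rule, including the constant. For $\ell\ge2$, it needs more neighbors by a factor of order $L^{2\lfloor\ell/2\rfloor}$.

### 4.4 Kullback–Leibler divergence

**Corollary 4.4.** *Let $d^\ell\ll n\ll d^{\ell+1}$ and $m+m_v\le n^{1-\varepsilon}$ for some $\varepsilon>0$. Keep the inputs in their random order, and apply the selection rule to the predecessors of each input. For each row of the table, $\mathrm{KL}(P\|P_\dagger)=o_P(n)$ if and only if $\kappa_\ell m_v\gg d^\ell$. For the approximation of Theorem 4.2, the same holds if and only if (5) does.*

*Proof.* Fix $\delta>0$ and any sequence of indices $i\in[\delta n,n]$. Conditioning on all predecessors gives $\bar h_\ell\to\infty$ and $\bar h_{\ell+1}\to0$, by the calculation for random points in Lemma C.1. Thus $D_i^{\rm ex}\to\sigma^2+a_{>\ell}$ by (2). Replacing $n$ by $i-1$ changes $L$ by $O(1)$ and does not affect the conditions.

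If the relevant condition holds, then $D_i\le D_i^{\rm ex}+o_P(1)$. If it fails, then along a subsequence $D_i\ge D_i^{\rm ex}+c$ with high probability, for a fixed $c>0$. Both statements are uniform in $i$, because the sequence of indices was arbitrary. All these variances lie in $[\sigma^2,1+\sigma^2]$, and $m\log n\ll n$. Apply Proposition 2.1 and let $\delta\to0$. ∎

### 4.5 Inputs with unequal norms

The weakness of nearest neighbors is not specific to the sphere.

**Proposition 4.5.** *Let the inputs and $s$ be independent $\mathcal N(0,I/d)$, with $n=d^{O(1)}$ and $m=0$. Let the covariance be a Matérn kernel $F(\|z-z'\|^2)$ with $F(0)=1$. Define $a_j$ by $f(t)=F(2-2t)$, and put $\upsilon=F''(2)-F'(2)^2/F(2)>0$. If $d\ll m_v\ll dL$, the random rule resolves degree one, whereas the nearest rule has*
$$D\ge\sigma^2+a_{>1}+\frac{4a_1\upsilon}{a_1+4\upsilon}-o_P(1).$$

The proof is in Appendix F.

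## 5 Conclusion

In the high-dimensional model studied here, the value of a conditioning set depends on how widely its distances to the target are spread. Nearest neighbors have almost no spread. The VIF approximation restores it through its inducing points and through its correlation rule. Chebyshev-spaced distances restore it optimally without any inducing points.

The results are asymptotic, and they assume a known isotropic kernel and a Gaussian likelihood. We report no experiments. Inducing points in the interior of the sphere are covered only by the lower bound. Sharp thresholds for such points, for anisotropic kernels, and for the correlation rule outside (3) remain open.

## Appendix

### A Spherical harmonics

We use the following standard facts (Dai and Xu, 2013). The spherical harmonics of degree $j$ on $\mathbb S^{d-1}$ form a space of dimension $M_j\sim d^j/j!$, and $M_j$ increases with $j$. Let $M_j^{1/2}\psi_j$ list an orthonormal basis for the uniform probability measure. Then $\psi_j(z)^{\rm T}\psi_j(z')=G_j(z^{\rm T}z')$, where $G_j$ is the Gegenbauer polynomial with $G_j(1)=1$. In particular, $M_jG_j$ is the projection kernel onto degree $j$, and $\mathbb E\,G_j(s^{\rm T}z)^2=1/M_j$.

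The polynomial $d^{j/2}G_j(x/\sqrt d)$ has the parity of $j$ and converges coefficientwise to the monic Hermite polynomial. By positive definiteness, $t^l$ is a convex combination of $G_0,\dots,G_l$, and the weight of $G_l$ tends to one. Consequently:

**(A1)** If power series have nonnegative coefficients that sum to one and converge to the $a_j$, then their Gegenbauer coefficients also converge to the $a_j$. In particular, $f=\sum_ja_{j,d}G_j$ with $a_{j,d}\to a_j$.

We also need two published estimates.

**(A2)** A polynomial $\phi$ of degree at most $J$ on the sphere satisfies $\|\phi\|_q\le(q-1)^{J/2}\|\phi\|_2$ for $q\ge2$ (Beckner, 1992).

**(A3)** For fixed $j$ and $m\le d^{j-\varepsilon}$ independent uniform points $z_i$, the matrix $[G_j(z_i^{\rm T}z_k)]-I$ tends to zero in operator norm, in probability (Ghorbani et al., 2021, Proposition 3).

Bars denote the corresponding objects $\bar G_j,\bar M_j$ on $\mathbb S^{d-2}$.

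### B Proof of Theorem 3.1

Expand $b(ts+(1-t^2)^{1/2}\xi)$ in spherical harmonics of $\xi$ as
$$b_0(t)+\eta(t,\xi),\qquad \eta=\sum_{j\ge1}\eta_j.$$
Define $\alpha_j$ by
$$f\big(tt'+\sqrt{(1-t^2)(1-t'^2)}\,u\big)=\sum_{j\ge0}\alpha_j(t,t')\bar G_j(u).$$
The processes $b_0,\eta_1,\eta_2,\dots$ are independent, with covariances $\alpha_j(t,t')\bar G_j(\xi^{\rm T}\xi')$, and $b(s)=b_0(1)$. Since $\sum_j\alpha_j(t,t)=1$, we have $\sum_j|\alpha_j(t,t')|\le1$. By (A1), $\alpha_j(t,t)\to a_j$ uniformly for $|t|\le\tau$.

Thus $x_i$ is the sum of a signal $b_0(t_i)$ and an independent disturbance $\eta(t_i,\xi_i)+\epsilon_i$. Let $\Gamma$ be the covariance matrix of the disturbances given the $\xi_i$. Its expectation is diagonal, so
$$\mathbb E\,\Gamma\preceq(1+\sigma^2)I.\tag{6}$$
Put $\Lambda=\operatorname{diag}(\sigma_i^2+a_{>r})$.

**Lemma B.1. Effective noise level.** *Let $v\in\mathbb R^p$ be deterministic with $\|v\|=O(1)$.*

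*(a) If $p\gg d^r$, there is a vector $\tilde v$ depending on the $\xi_i$ such that $\|\tilde v-v\|=o_P(1)$ and $\tilde v^{\rm T}\Gamma\tilde v=v^{\rm T}\Lambda v+o_P(1)$.*

*(b) If $p\ll d^{r+1}$, then $\Gamma\succeq cI$ with high probability for a constant $c>0$, and $v^{\rm T}\Gamma^{-1}v\le v^{\rm T}\Lambda^{-1}v+o_P(1)$.*

*Proof.* Write $\Lambda+\Delta$ for the covariance matrix of $(\eta_{>r}(t_i,\xi_i)+\epsilon_i)_i$. The diagonal of $\Delta$ is uniformly $o(1)$. Each off-diagonal entry integrates to zero in either of its two arguments and has second moment at most $1/\bar M_{r+1}$. Therefore, for deterministic $w$ of bounded norm,
$$\mathbb E(w^{\rm T}\Delta w)^2=o(1),\qquad\mathbb E\|\Delta w\|^2=o(1)+O(p/\bar M_{r+1}).\tag{7}$$

(a) We remove the low degrees by a second-order correction, in the spirit of Robins et al. (2008). Let $Z_{ik}=\sum_{j=1}^r\bar M_j\bar G_j(\xi_i^{\rm T}\xi_k)$. For $i\ne k$, its second moment is $\bar M=\sum_{j=1}^r\bar M_j\ll p$. Set
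$$\tilde v_i=v_i-\frac1{p-1}\sum_{k\ne i}Z_{ik}v_k.$$
Then $\mathbb E\|\tilde v-v\|^2=\bar M\|v\|^2/(p-1)\to0$. Moreover,
$$\sum_i\tilde v_i\eta(t_i,\xi_i)=\sum_kv_k\eta_{>r}(t_k,\xi_k)+\sum_kv_k\delta_k-\frac1{p-1}\sum_{i\ne k}v_kU_{ik},$$
where
$$\delta_k=\frac1{p-1}\sum_{i\ne k}\big(\eta_{\le r}(t_k,\xi_k)-\eta_{\le r}(t_i,\xi_k)\big),\qquad U_{ik}=Z_{ik}\,\eta(t_i,\xi_i)-\eta_{\le r}(t_i,\xi_k).$$

Take expectations over both $b$ and the $\xi_i$. The $\delta_k$ are orthogonal. Increments of $\eta_{\le r}$ have no larger variance than those of $b$, so $\mathbb E\delta_k^2\le2-2f(1-2\tau^2)\to0$.

By the projection property, $U_{ik}$ integrates to zero in $\xi_i$ and in $\xi_k$, and $\mathbb EU_{ik}^2\le\bar M$. Terms with different unordered pairs $\{i,k\}$ are therefore orthogonal, and the last term has second moment at most $2\bar M\|v\|^2/(p-1)\to0$.

Hence $\tilde v^{\rm T}\Gamma\tilde v=v^{\rm T}(\Lambda+\Delta)v+o_P(1)$, and (7) gives the claim.

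(b) The off-diagonal part of the covariance matrix of $(\eta_{>2r+1}(t_i,\xi_i))_i$ has expected squared Frobenius norm at most $p^2/\bar M_{2r+2}\to0$. So $\Gamma\succeq\Lambda+\Delta\succeq\frac12a_{>2r+1}I$ with high probability. It follows that
$$v^{\rm T}\Gamma^{-1}v\le v^{\rm T}\Lambda^{-1}v-v^{\rm T}(\Lambda+\Delta)^{-1}\Delta\Lambda^{-1}v,$$
and the last term is $o_P(1)$ by (7). ∎

**Lemma B.2. Divided differences of the signal.** *Fix $j$ and $l$. For large $d$, the mean-square derivatives $\theta_j=b_0^{(j)}(0)/j!$ exist, and*
$$\operatorname{Cov}(b(s),\theta_j)=a_j,\qquad\operatorname{Cov}(\theta_j,\theta_l)\to a_j\mathbb 1_{j=l}.$$
*Every divided difference of $b_0$ of order $j$ with nodes in $[-\tau,\tau]$ equals $\theta_j+o(1)$ in $L^2$, uniformly in the nodes.*

*Proof.* We have $\alpha_0(t,t')=\mathbb Ef(tt'+cu)$, where $c=\sqrt{(1-t^2)(1-t'^2)}$ and $u$ has density proportional to $(1-u^2)^{(d-4)/2}$. For $|t|,|t'|\le\frac12$,
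$$1-|tt'+cu|\ge c(1-|u|)\ge\tfrac34(1-|u|).$$
Cauchy's estimate gives $|f^{(J)}(x)|\le J!(1-|x|)^{-J}$. Hence all derivatives of the integrand up to order $J$ are bounded by $C_J(1-|u|)^{-J}$. The second moment of this bound stays finite as $d\to\infty$, and $u\to0$ in probability.

Thus $\alpha_0(t,t')\to f(tt')$ in $C^J([-\frac12,\frac12]^2)$ for every fixed $J$. Together with $\operatorname{Cov}(b(s),b_0(t))=f(t)$, this gives the covariances. The last claim follows because a divided difference of order $j$ is an average of $b_0^{(j)}/j!$ over the convex hull of its nodes. ∎

*Proof of Theorem 3.1.* It suffices to work along subsequences on which every $h_j$ converges in $[0,\infty]$. In this proof, $\ell$ is the first index with a finite limit $H$, and $\ell=\infty$ if there is none. By (1), $\Phi_r\to0$ if $\ell=\infty$. Otherwise,
$$\Phi_r\to a_{>\ell}+\frac{a_\ell}{1+a_\ell H}.$$
For $H>0$, this limit is the minimum over $\lambda$ of
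$$a_{>\ell}+(1-\lambda)^2a_\ell+\lambda^2/H.\tag{8}$$

For finite $j\le\ell$ and large $d$, there are at least $j$ distinct latitudes. The minimizer $\pi_j$ in the definition of $h_j$ is then the monic orthogonal polynomial for the weights $\Lambda_{ii}^{-1}$, and its zeros lie in $[-\tau,\tau]$. We use the same symbol for the vector of its values at the $t_i$. Newton interpolation at the zeros gives
$$b_0(t)=I_j(t)+\pi_j(t)\beta_j(t).\tag{9}$$
Here $I_j$ has degree less than $j$, and its coefficients lie in the span of $j$ divided differences of orders $0,\dots,j-1$. By Lemma B.2, $\beta_j(t)=\theta_j+o(1)$ in $L^2$, uniformly for $|t|\le\tau$.

(a) For $j<\ell$, let $\hat\theta_j=\pi_j^{\rm T}\Lambda^{-1}x/h_j$. By orthogonality and (9), its signal part is a convex combination of the $\beta_j(t_i)$. By (6), its disturbance part has variance $O_P(1/h_j)$. So $\hat\theta_j$ estimates $\theta_j$ with mean squared error $o_P(1)$. Summing these estimators proves (a) if $\ell=\infty$ or $H=0$.

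Otherwise, apply Lemma B.1(a) to $v=\Lambda^{-1}\pi_\ell/h_\ell$, which has $v^{\rm T}\Lambda v=1/h_\ell$. Let $\Pi$ be the Euclidean projection onto the value vectors of polynomials of degree less than $\ell$, and put $w=(I-\Pi)\tilde v$. Since $\Pi v=0$, we have $\|w-v\|=o_P(1)$. By (6),
$$(w-\tilde v)^{\rm T}\Gamma(w-\tilde v)\le\|\tilde v-v\|^2\operatorname{tr}(\Pi\Gamma)=o_P(1).$$
By (9), $w^{\rm T}x$ therefore equals $\theta_\ell$ plus an independent error of variance $1/H$, up to a term of variance $o_P(1)$. The mean squared error of the predictor $\sum_{j<\ell}\hat\theta_j+\lambda w^{\rm T}x$ thus converges to (8).

(b) We may assume $\ell<\infty$. Let $w$ be the vector of kriging weights, so that
$$V=\operatorname{Var}\Big(b(s)-\sum_iw_ib_0(t_i)\Big)+w^{\rm T}\Gamma w\le1.$$
By Lemma B.1(b), both $\|w\|$ and $\lambda=w^{\rm T}\pi_\ell$ are bounded with high probability. By (9),
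$$\sum_iw_ib_0(t_i)=\sum_iw_iI_\ell(t_i)+\lambda\theta_\ell+o(1)\quad\text{in }L^2.$$
The first sum on the right lies in the span of $\ell$ variables that approximate $\theta_0,\dots,\theta_{\ell-1}$. Their limiting covariance matrix is nonsingular. Projecting them out shows that the first term of $V$ is at least $a_{>\ell}+(1-\lambda)^2a_\ell-o_P(1)$.

For any $\delta>0$, the Cauchy–Schwarz inequality and Lemma B.1(b) give
$$\lambda^2\le(w^{\rm T}\Gamma w)(\pi_\ell^{\rm T}\Gamma^{-1}\pi_\ell)\le(H+\delta)\,w^{\rm T}\Gamma w$$
with high probability. Minimize (8) with $H+\delta$ in place of $H$, and let $\delta\to0$. ∎

### C Latitudes of the selected points

The *two-sided* rule selects the $m_v$ inputs with the largest $|t_i|$. We assign it the value of $\kappa_\ell$ in the correlation row.

**Lemma C.1.** *For $m=0$, the nearest, random, two-sided, and Chebyshev rules satisfy*
$$\bar h_\ell=(1+o_P(1))\,\kappa_\ell m_vd^{-\ell}.$$

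*Proof.* We use one observation repeatedly. If the empirical Gram matrix of a basis of the polynomials of degree at most $\ell$ has a nonsingular limit, then the empirical and limiting quadratic forms agree up to a factor $1+o_P(1)$, uniformly over these polynomials.

A latitude has density $\varphi(t)\propto(1-t^2)^{(d-3)/2}$, with normalizing constant of order $\sqrt d$. A union bound gives $\tau=O_P(\sqrt{\log(n+m)/d})=o_P(1)$. If $q\to0$ and $q\sqrt d\to\infty$, the logarithmic derivative of $\varphi$ shows that, for $x\ge0$,
$$\frac{\varphi(q+x/(dq))}{\varphi(q)}\to e^{-x},\qquad\frac{\varphi(q+x/(dq))}{\varphi(q)}\le e^{-x/2}.$$
Hence $-\log\mathbb P(t>q)\sim dq^2/2$. Given $t>q$, the variable $dq(t-q)$ converges with all moments to a standard exponential variable $\mathcal E$. Put $q_0=\sqrt{2L/d}$.

*Random rule.* The empirical moments of $\sqrt d\,t_i$ converge to those of a standard normal variable $\mathcal Z$. The monic Hermite polynomial of degree $\ell$ has squared norm $\ell!$.

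*Nearest rule.* Let $q$ be the $(m_v+1)$-th largest latitude. Its tail probability is $(1+o_P(1))m_v/n$, so $q/q_0\to1$. Given $q$, the selected latitudes are independent draws from the tail. Thus the empirical moments of $dq(t_i-q)$ converge to those of $\mathcal E$. The monic Laguerre polynomial has squared norm $(\ell!)^2$, so $\bar h_\ell\sim m_v(\ell!)^2(dq)^{-2\ell}$.

*Two-sided rule.* Let $q$ be the $(m_v+1)$-th largest $|t_i|$. Again $q/q_0\to1$. With $x=d(t^2-q^2)/2$, the empirical moments of $(t/q,x)$ converge to those of a fair sign and an independent $\mathcal E$. In the basis $x^j$, $(t/q)x^j$, the limiting Gram matrix is block diagonal, with Laguerre moment matrices as blocks. Therefore $\bar h_{2j}\sim m_v(2/d)^{2j}(j!)^2$ and $\bar h_{2j+1}\sim q^2\bar h_{2j}$.

*Chebyshev rule.* Fix a small $\delta>0$. An interval of radius $\delta q_0$ about any node has probability at least $\mathbb P((1-\delta)q_0<t<q_0)\gg e^{-L}$. It therefore contains at least $m_v$ latitudes with high probability. So the empirical moments of $t/q_0$ converge to those of $\sum_i\omega_i\delta_{\cos(i\pi/\ell)}$. Under this measure, the Chebyshev polynomial $T_\ell$ has modulus one and is orthogonal to all lower degrees. Its leading coefficient is $2^{\ell-1}$, so $\bar h_\ell\sim m_v4^{1-\ell}q_0^{2\ell}$. ∎

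*Proof of Theorem 4.1.* For the three rows with $m=0$, we have $h_\ell=\bar h_\ell/(\sigma^2+a_{>r})$. The claims follow from Lemma C.1, (1), (2), and Theorem 3.1.

Now add inducing points as in (3) to the two-sided rule. Evaluating the old minimizer at the new latitudes shows that $h_\ell$ and $\bar h_\ell$ increase by at most $O(m\tau^{2\ell})=o_P(1)$. If $\mu>0$, then also $m\ll m_v$. So the claims hold for the two-sided rule with these inducing points. The variance $D$ is monotone in the conditioning set. Lemma D.1 with $\delta\to0$ therefore transfers the claims to the correlation rule. ∎

*Proof of Theorem 4.2.* The minimizing polynomial has real zeros, say $x_i/\sqrt d$. Let $Q=\sqrt d\,q\sim\sqrt{2L}$, with $q$ as for the nearest rule. By the uniform equivalences in the proof of Lemma C.1, $d^\ell\bar h_\ell$ equals, up to a factor $1+o_P(1)$,
$$\min_{x_1,\dots,x_\ell}\Big[m\,\mathbb E\prod_i(\mathcal Z-x_i)^2+m_v\,\mathbb E\prod_i(Q-x_i+\mathcal E/Q)^2\Big].$$
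By compactness and homogeneity, any fixed norm of a product of $\ell$ affine factors is comparable to the product of their coefficient norms. The bracket is therefore comparable to
$$m\prod_i(1+x_i^2)+m_v\prod_i\big((Q-x_i)^2+Q^{-2}\big).$$
If exactly $j$ of the $x_i$ exceed $Q/2$, this is at least a constant times $mQ^{2j}+m_vQ^{2\ell-4j}$. The same order is attained by placing $j$ of the $x_i$ at $Q$ and the others at $0$. Now apply (2). Without neighbors, $\bar h_\ell\sim\ell!\,md^{-\ell}$. ∎

### D The residual correlation

**Lemma D.1. The correlation rule selects the nearest and farthest inputs.** *Assume (3), and fix $\delta\in(0,1)$. With high probability, the set chosen by the correlation rule contains the two-sided set of size $\lfloor(1-\delta)m_v\rfloor$ and is contained in the one of size $\lceil(1+\delta)m_v\rceil$.*

*Proof.* Note that (3) forces $\varepsilon\le1/4$. Let $f_{\ge g}=\sum_{j\ge g}a_{j,d}G_j$ and $\gamma=f_{\ge g}(1)$. Let $K$ be the Gram matrix of $f_{\ge g}$ at the inducing points, and let $k(z)$ be the corresponding cross-covariance vector.

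Let $Y(z)$ list orthonormal harmonics of degree less than $g$, so that $\|Y(z)\|^2$ is a constant of order $d^{g-1}$. Let $\mathbf Y$ have the values of $Y^{\rm T}$ at the inducing points as rows. Let $A$ be the prior covariance matrix of the coefficients of these harmonics. The Woodbury formula gives
$$R(z,z')=f_{\ge g}(z^{\rm T}z')-k(z)^{\rm T}K^{-1}k(z')+u(z)^{\rm T}S^{-1}u(z'),\tag{10}$$
where $u(z)=Y(z)-\mathbf Y^{\rm T}K^{-1}k(z)$ and $S=A^{-1}+\mathbf Y^{\rm T}K^{-1}\mathbf Y$.

*Step 1: matrix bounds.* Use (A3) for the degrees $g\le j<2g$ and the Frobenius norm for the remaining degrees. This gives $\|K-\gamma I\|=o_P(1)$. The matrix Chernoff inequality gives $\|\mathbf Y^{\rm T}\mathbf Y/m-I\|=o_P(1)$, since $m\gg d^{g-1}\log d$. Hence $\|S^{-1}\|=O_P(1/m)$.

*Step 2: an $L^2$ bound.* The function $f_{\ge g}(s^{\rm T}\cdot)$ is orthogonal to $Y$. Its squared $L^2$ norm and the norm of its integral operator are both at most $1/M_g$. Expanding the squares yields
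$$\mathbb E\|k(s)\|^2\le\frac m{M_g},\qquad\mathbb E\|\mathbf Y^{\rm T}k(s)\|^2=O\Big(\frac md\Big),\qquad\mathbb E\|(K-\gamma I)k(s)\|^2\le\frac{m^2}{M_g^2}+\frac{m^3}{M_g^3}.$$
Put $\beta=S^{-1}u(s)$ and $v=K^{-1}(k(s)+\mathbf Y\beta)$. Since $\gamma K^{-1}=I-K^{-1}(K-\gamma I)$,
$$\|\beta\|=O_P\Big(\frac{d^{(g-1)/2}}m+\frac1{\sqrt{md}}+\frac{\sqrt m}{d^g}\Big)=O_P(d^{-g/2-\varepsilon/2}),\qquad\|v\|=O_P(d^{-\varepsilon/2}).$$
By (10), the function $e(z)=R(s,z)-a_{g,d}G_g(s^{\rm T}z)$ equals
$$f_{\ge g+1}(s^{\rm T}z)+\beta^{\rm T}Y(z)-v^{\rm T}k(z).$$
For $J\ge g$, the part of $v^{\rm T}k(\cdot)$ of degree at least $J$ has squared norm at most $v^{\rm T}Kv/M_J$. Hence $\|e\|_2=O_P(d^{-g/2-\varepsilon/2})$, and the part of $e$ of degree at least $J$ has norm $O_P(d^{-J/2})$.

*Step 3: uniform bounds.* The $n=d^{O(1)}$ inputs are independent of $e$. Take $J$ large. Apply Markov's inequality with the second moment to the degrees at least $J$, and with a high moment and (A2) to the lower degrees. A union bound gives
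$$\max_i|e(s_i)|\le d^{-g/2-\varepsilon/4}$$
with high probability. The same argument bounds all entries of all $k(s_i)$ by $d^{-g/2+\varepsilon/4}$. Then (10) gives, uniformly in $i$,
$$|R(s_i,s_i)-\gamma|=O_P\big(\|k(s_i)\|^2+d^{g-1}/m\big)=O_P(d^{-\varepsilon/2}).$$

*Step 4: ranking.* Since $\sqrt d\,\tau=O_P(\sqrt{\log d})$, the correlation rule ranks the inputs by
$$d^{g/2}|G_g(t_i)|+O_P(d^{-\varepsilon/4}),$$
with a uniform error term. As a function of $x=\sqrt d\,|t_i|$, the main term is bounded on a fixed interval $[0,x_0]$ and has slope at least $\frac12$ beyond it.

By the exponential limit in Lemma C.1, the values of $x$ with ranks $(1-\delta)m_v$, $m_v$, and $(1+\delta)m_v$ tend to infinity and are separated by gaps of order $L^{-1/2}$. These gaps dominate the error term, which proves both inclusions. ∎

### E Proof of Theorem 4.3

(a) Write $b(z)=\sum_ja_{j,d}^{1/2}\zeta_j^{\rm T}\psi_j(z)$ with independent standard Gaussian vectors $\zeta_j$. Let $N$ be the neighbor set, and let $X=\sum_{i\in N}w_iy_i+c^{\rm T}b^*$ be the best predictor of $b(s)$. The errors contribute $\sigma^2\|w\|^2$ to its mean squared error, so $\|w\|\le1/\sigma$. By Bessel's inequality,
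$$D-\sigma^2\ge\sum_j\|\operatorname{Cov}(\zeta_j,b(s)-X)\|^2.$$

Fix $j\ge\ell$. Let $\Pi$ project onto the orthogonal complement of the $m$ columns of $\operatorname{Cov}(\zeta_j,b^*)$. This projection does not depend on $s$. With $\phi_i(s)=\psi_j(s_i)^{\rm T}\Pi\psi_j(s)$, the $j$-th term is at least
$$a_{j,d}\Big\|\Pi\psi_j(s)-\sum_{i\in N}w_i\Pi\psi_j(s_i)\Big\|^2\ge a_{j,d}\Big[\|\Pi\psi_j(s)\|^2-\frac2\sigma\Big(\sum_{i\in N}\phi_i(s)^2\Big)^{1/2}\Big].$$

The quantity $\|\Pi\psi_j(s)\|^2$ is at most one and has mean at least $1-m/M_j$, so it tends to one in probability. Each $\phi_i$ is a harmonic of degree $j$ with $\|\phi_i\|_2^2\le1/M_j$. Hölder's inequality, Jensen's inequality, and (A2) give
$$\mathbb E\sum_{i\in N}\phi_i(s)^2\le m_v^{1-1/L}\Big(\sum_{i=1}^n\mathbb E|\phi_i(s)|^{2L}\Big)^{1/L}\le\frac{e\,m_v(2L)^j}{M_j}\to0.$$
The $j$-th term is thus at least $a_j-o_P(1)$. Sum over $\ell\le j\le J$ and let $J\to\infty$.

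(b) Use the monic polynomial $2^{1-\ell}q_0^\ell T_\ell(t/q_0)$. Its square is at most
$$4^{1-\ell}q_0^{2\ell}\big(1+\Theta(t)\big),\qquad \Theta(t)=T_\ell(\max(1,|t|/q_0))^2-1.$$
The function $\Theta$ is nonnegative and increasing in $|t|$. Its sum over any $m_v$ inputs is therefore at most its sum over the two-sided set. On that set, all empirical moments of $|t|/q_0-1$ tend to zero, so the sum is $o_P(m_v)$.

Hence every rule has $\bar h_\ell\le(1+o_P(1))m_v4^{1-\ell}q_0^{2\ell}$. For distance-based rules, Theorem 3.1(b) and (1) complete the proof. ∎

### F Proof of Proposition 4.5

The function $F$ is the Laplace transform of a probability measure that is not a point mass. Hence $\upsilon>0$ and $|F^{(j)}(x)|\le j!\,x^{-j}$.

Use the coordinates $t=s^{\rm T}z/\|s\|$ and $\rho=\|z\|^2$, and let $b_0(t,\rho)$ be the average of $b$ over rotations fixing $s$. The process $b-b_0$ is independent of $b_0$ and $b(s)$, and (6) still holds. We have $\|s\|\to1$, and all inputs satisfy $|t_i|+|\rho_i-1|=O_P(\sqrt{\log d/d})$ uniformly.

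Two points whose components orthogonal to $s$ have lengths $r,r'$ and cosine $u$ have squared distance at least $2rr'(1-u)$. The argument of Lemma B.2 therefore applies. Near $(t,\rho)=(0,1)$, the covariance of $b_0$ converges to $F(\rho+\rho'-2tt')$, together with its derivatives of any fixed order. Also,
$$\operatorname{Cov}(b(s),b_0(t,\rho))=F(\|s\|^2+\rho-2\|s\|t).$$

Let $\theta_0,\theta_1,\theta'$ be $b_0,\partial_tb_0,\partial_\rho b_0$ at $(0,1)$. Differentiating these covariances shows that, in the limit:

- $b(s)-\theta_0-\theta_1$ has variance $a_{>1}$ and is independent of $(\theta_0,\theta_1,\theta')$;
- $\theta_1$ has variance $a_1$ and is independent of $(\theta_0,\theta')$;
- $\operatorname{Var}(\theta'\mid\theta_0)=\upsilon$.

*Random rule.* The sample mean estimates $\theta_0$ consistently. Let $w$ be the least-squares weights for the coefficient of $t$ in a regression on $(1,t,\rho)$. Since $t$ and $\rho$ are uncorrelated, $\|w\|^2=O_P(d/m_v)=o_P(1)$ and $\|w\|_1=O_P(\sqrt d)$. The second-order Taylor remainders thus contribute $O_P(\log d/\sqrt d)$ in $L^2$. By (6), $w^{\rm T}y_N$ estimates $\theta_1$ consistently, so degree one is resolved.

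*Nearest rule.* Let $\varrho=\|z-s\|$, and let $\varrho_0$ be the $(m_v+1)$-th smallest distance. The distribution function of $\varrho$ is log-concave by Prékopa's theorem, and its logarithm at $\varrho_0$ is $-L+o_P(1)$. By Gaussian concentration, $\varrho_0$ is within $O_P(\sqrt{L/d})$ of the median. Concavity then forces a logarithmic slope of order at least $\sqrt{dL}$ below $\varrho_0$. Consequently,
$$\sum_{i\in N}\big((\varrho_i-\varrho_0)^2+t_i^4\big)=O_P\Big(\frac{m_v}{dL}+\frac{m_v\log^2d}{d^2}\Big)=o_P(1).$$

Expand $b_0$ about $(t,\varrho)=(0,\varrho_0)$, using $\rho=\varrho^2-\|s\|^2+2\|s\|t$. At the neighbors,
$$b_0=\tilde\theta_0+t_i\tilde\theta_1+O\big(t_i^2+|\varrho_i-\varrho_0|\big)\quad\text{in }L^2,$$
where $\tilde\theta_0=\theta_0+o(1)$ and $\tilde\theta_1=\theta_1+2\theta'+o(1)$. The kriging weights have norm at most $1/\sigma$, so the remainders are negligible. Therefore
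$$D-\sigma^2\ge\operatorname{Var}(b(s)\mid\theta_0,\theta_1+2\theta')-o_P(1)=a_{>1}+\frac{4a_1\upsilon}{a_1+4\upsilon}-o_P(1).\qquad∎$$
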